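# A Sharp Sample Size Threshold for Total Causal Effects under Partial Homoscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear Gaussian structural causal model with unknown graph, equal error variances make causal effects identifiable from observational data. A single equality, between the errors of cause and response, is known to give generic identifiability. We determine how much data it takes to benefit from such an assumption. Suppose that $m$ of the $d$ error variances are known to be equal, and let
$$n_*=(m+1)^{2d/(m-1)}.$$
We study typical models, obtained by randomly perturbing an arbitrary well-conditioned covariance matrix and drawing the causal structure at random. For all $2\le m=o(d)$, the sample size $n_*$ is a sharp threshold on the logarithmic scale. Above it, a confidence region with finite-sample validity coincides with the interval of an analyst who knows the causal order. Below it, for $m=o(d/\log d)$, no estimator has error $o(d^{-1/2})$ and uniformly valid confidence intervals do not shrink. One variance equality thus requires $9^{(1+o(1))d}$ observations. Polynomial sample sizes suffice if and only if a constant fraction of the error variances are known to be equal.

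## 1. Introduction

Observational data from a linear Gaussian structural causal model determine the causal graph only up to Markov equivalence. Peters and Bühlmann (2014) showed that this ambiguity disappears when all errors have the same variance. Under that assumption the graph can also be learned efficiently (Ghoshal and Honorio, 2018; Chen, Drton and Wang, 2019), and optimal sample sizes are known (Gao, Tai and Aragam, 2022).

A common variance for all variables is often hard to defend. Wu and Drton (2023) therefore introduced partial homoscedasticity and characterized model equivalence under it; see also Boege et al. (2024). Strieder and Drton (2024) proved that the total effect of $X_i$ on $X_j$ is generically identifiable as soon as these two variables share an error variance. They constructed confidence regions that are asymptotically valid in fixed dimension. They also asked how much is gained by stricter variance assumptions, and examined this question by simulation.

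Generic identifiability cannot answer the question, because it holds for two equal variances just as it does for $d$. We answer it in terms of sample size. For the typical models of Section 3, we show in Section 4 that inference changes abruptly at $n_*=(m+1)^{2d/(m-1)}$. The lower bounds apply to every procedure, regardless of computing time, and they hold even when the direction of the effect is known.

That pointwise guarantees in causal discovery need not be uniform is well known (Robins et al., 2003). Uhler et al. (2013) showed that nearly unfaithful distributions can occupy a large volume, although unfaithful ones form a null set. Zhao (2026) studies the length of uniformly valid intervals near a weak edge, for a fixed graph. These results do not give a threshold in the dimension, and we know of no earlier sample complexity characterization under partial homoscedasticity.

Our notion of a typical model follows smoothed analysis (Spielman and Teng, 2004). The phenomenon resembles random subset sum and planted number partitioning (Lueker, 1998; Kızıldağ, 2023). We borrow the use of entropy and posterior samples from work on all-or-nothing transitions (see Niles-Weed and Zadik, 2021). Two difficulties are specific to our problem. The candidate structures impose dependent, nonlinear constraints, and failure to recover the structure need not prevent recovery of a single effect.

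## 2. Background

### 2.1. Structural Causal Models and Total Causal Effects

Let $X=BX+\epsilon$ be a random vector in $\mathbb R^d$. The errors $\epsilon_k\sim\mathcal N(0,\omega_k)$ are independent, and $B$ is strictly lower triangular in an unknown causal order. We observe $n$ independent copies of $X\sim\mathcal N(0,\Sigma)$. As in Strieder and Drton (2024), we assume neither sparsity nor faithfulness. We may therefore work with complete graphs, in which the parent set $p(k)$ consists of all predecessors of $k$.

Write $\Sigma_{k,l|S}=\Sigma_{k,l}-\Sigma_{k,S}\Sigma_{S,S}^{-1}\Sigma_{S,l}$. Then $\omega_k=\Sigma_{k,k|p(k)}$, and the total causal effect of $X_i$ on $X_j$ is
$$\tau=\frac{\mathrm d}{\mathrm dx}\,\mathbb E[X_j\mid \mathrm{do}(X_i=x)]=\frac{\Sigma_{j,i|p(i)}}{\Sigma_{i,i|p(i)}}.$$

### 2.2. Partial Homoscedasticity and Honest Confidence Regions

Let $H$ be a known set of $m\ge2$ nodes that contains $i$ and $j$ and whose errors share an unknown variance. We call these nodes *tied*. The other nodes are *free* and form the set $F$. Put $f=d-m$ and $q=m+1$.

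The tied nodes cut a causal order into $q$ *slots*. Slot $s\le m$ lies immediately before the tied node of rank $s$, and slot $q$ comes last. A *pattern* $\pi$ consists of an order $\prec$ on $H$ and an assignment $a:F\to\{1,\dots,q\}$ of free nodes to slots. Equivalently, it is the list of parent sets $p_\pi(h)$, $h\in H$. It determines the formula for $\tau$ and the model
$$\mathcal M(\pi)=\{\Sigma\text{ positive definite}:\ \Sigma_{h,h|p_\pi(h)}\text{ is the same for all }h\in H\}.$$
There are $m!\,q^f$ patterns, and their models are distinct (Wu and Drton, 2023, Theorem 4.1).

A confidence region is *honest* at level $1-\alpha$ if it covers $\tau$ with probability at least $1-\alpha$ for every $\pi$ and every $\Sigma\in\mathcal M(\pi)$.

## 3. Typical Models under Partial Homoscedasticity

Every correlation matrix is compatible with every pattern, since the variance constraints only restrict the scales of the tied variables. To be precise, for positive definite $\Gamma$ let
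$$v_h(\pi)=\log\Gamma_{h,h|p_\pi(h)},\qquad h\in H,$$
and let $\bar v$ be the average of these numbers. Define
$$\Sigma^\pi=D\Gamma D,\qquad D_{hh}=e^{-(v_h(\pi)-\bar v)/2}\ \ (h\in H),\qquad D_{kk}=1\ \ (k\in F),\tag{1}$$
with $D$ diagonal. Then $\Sigma^\pi\in\mathcal M(\pi)$. Every $\Sigma\in\mathcal M(\pi)$ arises in this way, from $\Gamma=\Sigma$. We write $\tau(\pi)$ for the effect in the model $(\pi,\Sigma^\pi)$.

Fix $\kappa\ge1$ and $0<\sigma\le1/(6\kappa)$. Let $\Gamma_0$ be **any** symmetric matrix with spectrum in $[1/\kappa,\kappa]$. A *typical model* is $(\pi,\Sigma^\pi)$, where $\pi$ is uniform over all patterns and, independently,
$$\Gamma=\Gamma_0+\sigma d^{-1/2}W.\tag{2}$$
Here $W$ is symmetric, with independent standard normal entries on and above the diagonal.

Let $\mathcal E$ be the event that $\Gamma$ has spectrum in $[1/(2\kappa),2\kappa]$. It contains $\{\|W\|\le3\sqrt d\}$, so it fails with exponentially small probability. On its complement we set $\Sigma^\pi=I$. The spectrum of $\Sigma^\pi$ thus always lies in $[(2\kappa)^{-3},(2\kappa)^3]$.

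This parametrization suggests where the threshold lies. The data depend on the pattern only through the $m-1$ contrasts of $v(\pi)$, and each can be measured to accuracy about $n^{-1/2}$. Separating about $q^d$ patterns should therefore require $n^{(m-1)/2}\approx q^d$, that is, $n\approx n_*$.

| Tied variances $m$ | $2$ | $3$ | $d^\beta$, $0<\beta<1$ | $\beta d$, $0<\beta\le 1$ |
|---|---|---|---|---|
| $n_*$ | $9^d$ | $4^d$ | $\exp\{(2\beta+o(1))d^{1-\beta}\log d\}$ | $d^{2/\beta+o(1)}$ |

## 4. Causal Inference above and below the Threshold

Probabilities in this section refer to the typical model and the data. Limits are taken as $d\to\infty$, with $\kappa$, $\sigma$ and $\alpha,\varepsilon\in(0,1)$ fixed. The choices of $\Gamma_0,H,i,j$ may vary arbitrarily with $d$.

### 4.1. Confidence Regions above the Threshold

Let $\widehat\Sigma$ be the empirical covariance matrix. Suppose that $n\ge16d$ and $\alpha':=\alpha-2e^{-d/2}>0$. With $\beta=2\sqrt{d/n}$, retain a pattern if
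$$\frac{\max_{h\in H}\widehat\Sigma_{h,h|p(h)}}{\min_{h\in H}\widehat\Sigma_{h,h|p(h)}}\le\Big(\frac{1+\beta}{1-\beta}\Big)^2.$$
For each retained pattern with $i\prec j$, form the level $1-\alpha'$ $t$-interval for the coefficient of $X_i$ in the regression of $X_j$ on $(X_i,X_{p(i)})$. For each retained pattern with $j\prec i$, take $\{0\}$. Let $\widehat C$ be the union of these sets. This is a finite-sample variant of the test inversion of Strieder and Drton (2023, 2024).

**Theorem 4.1.** *The region $\widehat C$ is honest at level $1-\alpha$. Moreover, there is $C=C(\kappa,\sigma,\varepsilon)$ such that the following holds for all $2\le m\le d$. If $n\ge d^Cn_*^{1+\varepsilon}$, then with probability tending to one the true pattern is the only one retained. In that case $\widehat C$ is the set one would form knowing the causal order, and its length is $O_P(n^{-1/2})$.*

The proof is in Appendix B. For $m=o(d)$ the factor $d^C$ is $n_*^{o(1)}$ and can be dropped.

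### 4.2. Lower Bounds below the Threshold

**Theorem 4.2.** *Let $2\le m=o(d/\log d)$ and $n\le n_*^{1-\varepsilon}$, and condition on $i\prec j$.*

*(a) For every estimator $\widehat\tau$ and every sequence $\theta_d=o(d^{-1/2})$,*
$$P(|\widehat\tau-\tau|\le\theta_d)\to0.$$

*(b) For every $\zeta>0$ there is $c=c(\kappa,\sigma,\varepsilon,\zeta)>0$ such that every honest region of level $1-\alpha$ contains both a point below $\tau-c$ and a point above $\tau+c$, with probability at least $1-2\alpha-\zeta-o(1)$.*

The proof is in Appendix D. Part (a) holds even for estimators that know $\Gamma$ and the order of the tied nodes. Part (b) needs honesty only over covariance matrices with spectrum in $[(2\kappa)^{-3},(2\kappa)^3]$.

Neither order of magnitude can be increased, because both are attained without any data. If $\Gamma_0=I$, the estimator $\widehat\tau=0$ has error $O_P(d^{-1/2})$, by (9) below. Over well-conditioned matrices, a fixed bounded interval is honest. For $m=2$, honest intervals therefore still have length of constant order at $n=8.9^d$, whereas at $n=9.1^d$ they can be exponentially short.

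For $m$ closer to $d$ the threshold stays in place, with a weaker bound on the error.

**Theorem 4.3.** *Let $2\le m=o(d)$ and $n\le n_*^{1-\varepsilon}$. Let $i\prec j$ be a uniformly chosen pair of tied nodes, known to the estimator. There is $C=C(\kappa,\sigma)$ such that every estimator satisfies $P(|\widehat\tau-\tau|\le d^{-C})\to0$.*

The proof is in Appendix E.

### 4.3. The Number of Equalities Needed

Call effects *polynomially learnable* if, for every $b>0$, a sample size polynomial in $d$ allows the effect for a random tied pair to be estimated within $d^{-b}$, with probability tending to one.

**Corollary 4.4.** *In typical models, effects are polynomially learnable if and only if $\liminf m/d>0$.*

*Proof.* If $\liminf m/d>0$, then $n_*$ is polynomially bounded. By Theorem 4.1 we can use least squares in the single retained pattern. Otherwise $m=o(d)$ along a subsequence. There $n_*$ exceeds every power of $d$, and Theorem 4.3 applies. ∎

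## 5. Conclusion

One variance equality generically identifies a causal effect, but in typical models it takes about $9^d$ observations to exploit it. Further equalities lower this cost according to $\log n_*=2d\log(m+1)/(m-1)$. Assumptions on variables other than cause and response are thus unnecessary for identification, yet they determine whether inference is feasible.

Our typical models are dense, so the lower bounds do not apply under sparsity and faithfulness. Theorem 4.2(b) bounds the diameter of a region, not the Lebesgue measure of a disconnected one. We have not determined the degree of the polynomial when $m$ is proportional to $d$, nor the threshold for several groups of tied variances.

## References

Boege, T., Kubjas, K., Misra, P. and Solus, L. (2024). Colored Gaussian directed acyclic graphical models. arXiv:2404.04024.

Chen, W., Drton, M. and Wang, Y. S. (2019). On causal discovery with an equal-variance assumption. *Biometrika* 106, 973–980.

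Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Dubhashi, D. and Ranjan, D. (1998). Balls and bins: a study in negative dependence. *Random Structures Algorithms* 13, 99–124.

Gao, M., Tai, W. M. and Aragam, B. (2022). Optimal estimation of Gaussian DAG models. *AISTATS*.

Ghoshal, A. and Honorio, J. (2018). Learning linear structural equation models in polynomial time and sample complexity. *AISTATS*.

Kızıldağ, E. C. (2023). Planted random number partitioning problem. arXiv:2309.15115.

Lueker, G. S. (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures Algorithms* 12, 51–62.

Niles-Weed, J. and Zadik, I. (2021). It was "all" for "nothing": sharp phase transitions for noiseless discrete channels. arXiv:2102.12422.

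Peters, J. and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika* 101, 219–228.

Robins, J. M., Scheines, R., Spirtes, P. and Wasserman, L. (2003). Uniform consistency in causal inference. *Biometrika* 90, 491–515.

Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms. *J. ACM* 51, 385–463.

Strieder, D. and Drton, M. (2023). Confidence in causal inference under structure uncertainty in linear causal models with equal variances. *J. Causal Inference* 11.

Strieder, D. and Drton, M. (2024). Identifying total causal effects in linear models under partial homoscedasticity. arXiv:2408.06046.

Uhler, C., Raskutti, G., Bühlmann, P. and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Ann. Statist.* 41, 436–463.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

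Wu, J. and Drton, M. (2023). Partial homoscedasticity in causal discovery with linear models. *IEEE J. Sel. Areas Inf. Theory* 4, 639–650.

Zhao, R. (2026). How long must an honest confidence interval be after causal discovery? Benign and malignant weak edges. arXiv:2611.30256.

## Appendix A: Near Coincidences between Patterns

Throughout, $d$ is large, "whp" means with probability tending to one, and $c,C$ are positive constants that may change from line to line. Put
$$\mu=f/q,\qquad A=\frac{f\log q}{m-1},\qquad\text{so that}\qquad 0\le\tfrac12\log n_*-A\le2\log q.$$

For $h\notin S$, let $u=u(h,S)$ be the coefficient vector of the standardized residual of $h$ given $S$ under $\Gamma$. It is supported on $S\cup\{h\}$ and satisfies
$$u^T\Gamma u=1,\qquad(\Gamma u)_S=0,\qquad u(h)=\Gamma_{h,h|S}^{-1/2},\qquad(\Gamma u)(h)=\Gamma_{h,h|S}^{1/2}.$$
The derivative of $\log\Gamma_{h,h|S}$ in a symmetric direction $E$ is $u^TEu$.

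Extend a pattern $\pi$ to a total order by sorting each slot by node label. Let $U$ have columns $u_k=u(k,p(k))$. Then $U^T\Gamma U=I$, the vector $u_k$ vanishes after $k$, and $\Gamma u_k$ vanishes before $k$.

Fix an integer $r\ge1$; after Appendix B we use $r=1$. **Lemmas A.1–A.3 hold for all $d^{-10}\le\sigma\le1/(6\kappa)$**, with constants depending only on $\kappa$ and $r$.

Let $\mathcal G_\pi$ be the event that $\mathcal E$ holds and that the following square submatrices of size at most $r$ all have least singular value at least $s_0=d^{-C_0}$:

- those of $U$ whose row indices all precede their column indices;
- those of $\Gamma U$ whose row indices all follow their column indices.

**Lemma A.1.** *For suitable $C_0$, every fixed $\pi$ satisfies $P(\mathcal G_\pi)\ge1-d^{-3}$.*

*Proof.* Reveal the leading principal blocks of $\Gamma$ in the order $\pi$. Let $S=p(k)$, and suppose that $\Gamma_{S,S}$ has spectrum in $[1/(2\kappa),2\kappa]$. Conditionally on this block, both $\Gamma_{S,S}^{-1}\Gamma_{S,k}$ and $U_{S,S}^T\Gamma_{S,k}$ are Gaussian with covariance at least $d^{-22}I$. The first equals $u_k$ on $S$, up to a scalar of constant order on $\mathcal E$. The second is row $k$ of $\Gamma U$ on $S$.

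Hence each successive column (for $U$) or row (for $\Gamma U$) of a listed submatrix is within $x$ of the span of the earlier ones with probability at most $Cd^{11}x$. Take $x=d^{-2r-15}$ and a union bound over the $O(d^{2r})$ submatrices. All determinants are then at least $x^r$ in modulus. The entries are bounded on $\mathcal E$, so the claim follows. ∎

Call a slot *thin* if it holds fewer than $2r$ free nodes.

**Lemma A.2.** *On $\mathcal G_\pi$, let $h\in H$, $S\ne p_\pi(h)$ and $x=u(h,S)$.*

*(i) The distance from $x$ to $\mathbb Ru_h$ is at least $cs_0$.*

*(ii) If neither slot adjacent to $h$ is thin, the distance from $x$ to $\mathrm{span}\{u_g:g\in B\}$ is at least $cs_0^2$ for every $B\subseteq H$ with $|B|\le r$.*

*Proof.* (i) It suffices to bound $|x-\lambda u_h|$ for $|\lambda|\ge c$. If $k\in p(h)\setminus S$, then $x(k)=0$ and $|u_h(k)|\ge s_0$. If $k\in S\setminus p(h)$, then $(\Gamma x)(k)=0$ and $|(\Gamma u_h)(k)|\ge s_0$. One of these cases occurs.

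(ii) Write $x=\sum_{g\in B}\lambda_gu_g+e$. We may assume that $|e|/s_0$ is below a small constant. A slot splits $B$ into an earlier part $B^-$ and a later part $B^+$. For $k$ in the slot,
$$x(k)=\sum_{g\in B^+}\lambda_gu_g(k)+e(k),\qquad(\Gamma x)(k)=\sum_{g\in B^-}\lambda_g(\Gamma u_g)(k)+(\Gamma e)(k).$$
The first expression vanishes if $k\notin S$, and the second if $k\in S$. In a slot that is not thin, one of them vanishes for $r$ nodes. By $\mathcal G_\pi$, either $|\lambda_{B^+}|$ or $|\lambda_{B^-}|$ is then at most $C|e|/s_0$.

For the slot just before $h$, the first alternative contradicts $x(h)\ge c$. For the slot just after $h$, the second contradicts $(\Gamma x)(h)\ge c$. Thus $|\lambda_g|\le C|e|/s_0$ for all $g\ne h$, and (i) gives $|e|\ge cs_0^2$. ∎

For a second pattern $\pi'$, let $\Delta_h=v_h(\pi')-v_h(\pi)$ and $\operatorname{osc}\Delta=\max_H\Delta_h-\min_H\Delta_h$. Let $T=\{h\in H:p_{\pi'}(h)\ne p_\pi(h)\}$ be the set of *changed* nodes, and put $t=|T|$.

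The unchanged tied nodes cut the slots of $\pi$ into *runs*. Under $\pi'$, every other node stays within its run. If run $l$ has $w_l$ slots, it contains $w_l-1$ changed nodes. Let $z_l$ be its number of thin slots, and set
$$\rho_l=\max\{(w_l-1)/2,\ (1-1/r)(w_l-1)-2z_l\},\qquad\rho=\sum_l\rho_l.$$
Since $x\log x/(x-1)$ is increasing, runs of total length $w\ge2$ that contain $t$ changed nodes satisfy
$$\sum_lw_l\log w_l\le t\,\frac{w\log w}{w-1}.\tag{3}$$

**Lemma A.3.** *For fixed $\pi\ne\pi'$ and $0<\delta\le1$,*
$$P(\mathcal G_\pi,\ \operatorname{osc}\Delta\le\delta)\le d^{Ct}\delta^{\rho-\mathbf 1\{t=m\}}.$$
*If $\pi$ and $\pi'$ order $H$ in the same way, $\rho$ may be replaced by $t$.*

*Proof.* We first show that on $\mathcal G_\pi$ the Jacobian of $(\Delta_h)_{h\in T}$, with respect to the entries of $\Gamma$ on and above the diagonal, has a minor of size at least $\rho$ and modulus at least $d^{-Ct}$.

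Let $U'$ belong to $\pi'$. The matrix $O=U^{-1}U'$ is orthogonal. For $\lambda\in\mathbb R^d$ supported on $T$ and $\Lambda=\operatorname{diag}(\lambda)$, the gradient of $\sum_h\lambda_h\Delta_h$ is $U(O\Lambda O^T-\Lambda)U^T$. Its squared norm is at least
$$c\|O\Lambda-\Lambda O\|_F^2=c\sum_{k,l}O_{kl}^2(\lambda_k-\lambda_l)^2.\tag{4}$$

Join $k$ and $l$ by an edge if $|O_{kl}|$ or $|O_{lk}|$ is at least $s_0^2/d$. If $h$ is unchanged, then $u'_h=u_h$, and the columns of $U$ and of $U'$ indexed by $p(h)$ span the same coordinate subspace. So $O$ is block diagonal, and no edge leaves a run.

Consider a connected component $B\subseteq T$. For $h\in B$, the vector $u_h'$ lies within $Cs_0^2/\sqrt d$ of $\mathrm{span}\{u_g:g\in B\}$. By Lemma A.2, $|B|\ge2$, and either $|B|>r$ or every node of $B$ is adjacent to a thin slot. Removing one node from each such component therefore leaves a set $T_0\subseteq T$ with $|T_0|\ge\rho$.

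If $\lambda$ is supported on $T_0$, every node is connected to a node at which $\lambda$ vanishes. Hence (4) is at least $d^{-C}|\lambda|^2$, and the Cauchy–Binet formula gives the desired minor.

Suppose now that the orders on $H$ agree. For $h\in T$, Lemma A.2(i) shows that $u_h'(h)u'_h-u_h(h)u_h$ has a coordinate $k(h)$ of modulus at least $cs_0/\sqrt d$. Up to a factor of one or two, this coordinate is $\partial\Delta_h/\partial\Gamma_{h,k(h)}$. For $g\prec h$, the function $\Delta_g$ does not involve row $h$ of $\Gamma$. We obtain a triangular minor of size $t$ and modulus at least $d^{-Ct}$.

There are at most $d^{Ct}$ possible minors. Fix one, with row set $T_0$, and condition on all entries of $\Gamma$ other than its $|T_0|$ variables. Conditional variances are ratios of determinants, so each equation $\Delta_h=y_h$ is a polynomial equation of degree at most $2d$. By Bézout's theorem, the system for $h\in T_0$ has at most $(2d)^t$ nonsingular solutions. The variables have joint density at most $d^{11t}$. The area formula and a sum over minors now give, for every real $y$,
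$$P(\mathcal G_\pi,\ |\Delta_h-y|\le\delta\text{ for all }h\in T)\le d^{Ct}\delta^\rho,$$
with $t$ in place of $\rho$ if the orders agree. If $t<m$, some $\Delta_h$ is zero and we take $y=0$. If $t=m$, we sum over a grid of $C/\delta$ values of $y$. ∎

**Lemma A.4.** *Let $\sigma$ and $\zeta>0$ be fixed. If $R\subseteq S$, $h\notin S$ and $|R|\ge\zeta d$, then with probability at least $1-e^{-cd}$ the event $\mathcal E$ holds and $|u(h,S)_R|\ge c$.*

*Proof.* Given a well-conditioned $\Gamma_{S,S}$, the vector $(\Gamma_{S,S}^{-1}\Gamma_{S,h})_R$ is Gaussian with covariance at least $(c/d)I$. By Anderson's inequality, its squared norm stochastically dominates $(c/d)\chi^2_{|R|}$. Apply the lower tail bound for $\chi^2_{|R|}$. ∎

## Appendix B: Proof of Theorem 4.1

The singular values of an $n\times d$ standard Gaussian matrix lie in $\sqrt n\pm2\sqrt d$ with probability at least $1-2e^{-d/2}$ (Davidson and Szarek, 2001). On this event,
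$$(1-\beta)^2\Sigma\preceq\widehat\Sigma\preceq(1+\beta)^2\Sigma,$$
and the same bounds hold for all conditional variances. The true pattern is then retained. Its $t$-interval has exact level $1-\alpha'$, which proves honesty. The spectral bounds on $\Sigma^\pi$ give the stated length.

By (1), $\log\Sigma^\pi_{h,h|p_{\pi'}(h)}=\Delta_h+\bar v$. So on the same event, every retained $\pi'$ satisfies $\operatorname{osc}\Delta\le\delta:=9\beta$. By the assumption on $n$,
$$\log(1/\delta)\ge(1+\varepsilon)A+C_1\log d,$$
where $C_1$ can be made as large as we wish.

Let $f_l$ be the number of free nodes in run $l$. At most $d^t\prod_lw_l^{f_l}$ patterns have a given changed set $T$. Put $\rho'=\rho-\mathbf 1\{t=m\}$. We claim that whp over $\pi$, all nonempty $T$ satisfy
$$\rho'\ge t/4,\qquad\sum_lf_l\log w_l\le(1+\varepsilon)A\rho'+Ct\log d.\tag{5}$$
Given (5), Lemmas A.1 and A.3 bound the probability of retaining a wrong pattern by $o(1)+\sum_{t\ge1}d^{Ct-C_1t/4}$. This tends to zero for large $C_1$.

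To prove (5), choose $\gamma>0$ small and $r\ge4$ large, depending on $\varepsilon$.

*Case $m\le\sqrt d$.* Whp no slot is thin and each holds at most $(1+\gamma)\mu$ free nodes. With $t'=\min(t,m-1)\ge t/2$, we have $\rho'\ge(1-2/r)t'$. The sum in (5) equals $At'$ if $t=m$. If $t<m$, it is at most $(1+\gamma)At'$ by (3). This proves (5).

*Case $m>\sqrt d$.* Here $\rho'\ge t/2-\mathbf 1\{t=m\}\ge t/4$. By Chernoff's bound, whp every stretch of $w$ consecutive slots holds at most $(1+\gamma)\mu w+C\log d$ free nodes. Thus
$$f_l\log w_l\le(1+\gamma)\mu w_l\log w_l+C(w_l-1)\log d.$$
Choose a constant $\mu_0$ such that a slot is thin with probability at most $\gamma$ when $\mu>\mu_0$. If $\mu\le\mu_0$, the display already gives (5).

If $\mu>\mu_0$, then whp every stretch of $w>q^{1/8}$ slots has at most $2\gamma w$ thin ones. This follows from Hoeffding's inequality, which applies because occupancy counts are negatively associated (Dubhashi and Ranjan, 1998). Since $\mu\log q\le A$, we obtain the following bounds.

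- If $w_l\le q^{1/8}$, then $(1+\gamma)\mu w_l\log w_l\le A(w_l-1)/2\le A\rho_l$.
- If $w_l>q^{1/8}$, then $\rho_l-1\ge(1-1/r-5\gamma)w_l$, so $(1+\gamma)\mu w_l\log w_l\le(1+\varepsilon)A(\rho_l-1)$.

When $t=m$ there is a single run, and it is of the second kind. Summing over runs proves (5). ∎

## Appendix C: Reordering the Predecessors of the Response

Moving free nodes within $p(j)$ leaves $v_h$ unchanged for $h=j$ and for all later tied nodes. Which of these moves can be detected therefore does not depend on row $j$ of $\Gamma$. The effect does depend on that row.

We use the standard inequality
$$P(E)\log\frac1{Q(E)}\le\mathrm{KL}(P\,\|\,Q)+\log2\tag{6}$$
for probability measures $P,Q$ and events $E$. Entropy and mutual information are written $\mathrm{Ent}$ and $I$.

**Proposition C.1.** *Fix $\zeta,\gamma\in(0,1)$ and let $m=o(d/\log d)$. Condition on an order of $H$ in which $i$ and $j$ have ranks $w_i$ and $w$, with $w\ge\zeta q$ and $\zeta\le w_i/w\le1-\zeta$. Let $F_0\subseteq F$ with $|F_0|\ge\zeta d$. Suppose that $0<\delta\le1/2$ and*
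$$\log(1/\delta)\le\nu\log w,\qquad\nu:=(1-\gamma)|F_0|/q.\tag{7}$$
*Put $Y(a)=(\lfloor v_h/\delta\rfloor)_{h\in H}$, where $a$ is the uniform slot assignment.*

*(a) For $\theta_d=o(d^{-1/2})$, every randomized function $\widehat\tau$ of $(\Gamma,Y)$ satisfies $P(|\widehat\tau-\tau|\le\theta_d)\to0$.*

*(b) Whp there are assignments $a^\pm$, equal to $a$ outside $F_0$, with $Y(a^\pm)=Y(a)$ and $\pm(\tau(a^\pm)-\tau(a))\ge c$. Here $c>0$ depends only on $\kappa,\sigma,\zeta,\gamma$.*

*Proof.* Condition also on $S=p(j)$ and on the slots of all free nodes outside $F_1=F_0\cap S$. We may assume that $|F_1|\ge(1-\gamma/4)|F_0|w/q$, which holds whp. The slots of the nodes in $F_1$ are independent and uniform on $\{1,\dots,w\}$.

Only the $w-1$ coordinates of $Y$ before $j$ now depend on $a$, so we discard the others. These coordinates are functions of $(a,\Gamma_{S,S})$. We give them a default value if the spectrum of $\Gamma_{S,S}$ leaves $[1/(2\kappa),2\kappa]$.

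*Step 1: an information bound.* We show that every $K\subseteq F_1$ with $|K|\le\gamma|F_1|/4$ satisfies
$$I(a_K;Y\mid\Gamma)\le Cm\log d.\tag{8}$$
This step uses neither the restriction on $m$ nor the rank of $i$.

Let $f_s$ count the nodes of $F_1\setminus K$ in slot $s$. Its mean $\mu_1$ satisfies $\mu_1-\nu\ge\gamma\mu_1/2$. Hence
$$\mathbb E(\nu-f_s)_+\le\frac{\operatorname{Var}f_s}{4(\mu_1-\nu)}\le\frac1{2\gamma},$$
and $\Xi=\sum_{s\le w}(\nu-f_s)_+$ has mean at most $Cw$.

Obtain $a'$ from $a$ by redrawing the slots of $F_1\setminus K$. Fix a set $T$ of $t$ tied predecessors of $j$, and let $w_l$ be the lengths of the resulting runs among the first $w$ slots. For $T$ to be the changed set, each redrawn node must stay in its run. By (3) and (7), the probability of this given $a$ is at most
$$w^{\Xi}\exp\Big(-\nu\sum_lw_l\log(w/w_l)\Big)\le w^\Xi w^{-\nu(w-1-t)}\le w^\Xi\delta^{w-1-t}.$$
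Let $Q=P(Y(a')=Y(a)\mid a,\Gamma)$. Lemma A.3 for equal orders, summed over $T$, gives
$$\mathbb E[\mathbf 1_{\mathcal G_a}Q\mid a]\le M:=d^{Cw}w^\Xi\delta^{w-1}.$$
We have $-\log Q\ge\mathbf 1_{\mathcal G_a}(-\log M-Q/M)$. With Lemma A.1 it follows that
$$\mathrm{Ent}(Y\mid a_K,\Gamma)=\mathbb E[-\log Q]\ge(1-d^{-3})(w-1)\log(1/\delta)-Cw\log d.$$
On the other hand, $\mathrm{Ent}(Y\mid\Gamma)\le(w-1)\log(C/\delta)$, and $(w-1)\log(1/\delta)\le d\log d$. Subtracting proves (8).

*Step 2: many separated alternatives.* Take $|K|=\lfloor\gamma|F_1|/4\rfloor\ge cd$. Put $a^0=a$, and draw $a^1,\dots,a^L$ independently from the conditional law of $a$ given $(\Gamma_{S,S},Y)$. This is also its conditional law given $(\Gamma,Y)$. Let $x^l=u(i,p_{a^l}(i))$, viewed as a vector in $\mathbb R^S$.

Call $b\in\{1,\dots,w\}^K$ *bad* if $\mathcal E$ fails or if, for some $l\ge1$, the restriction of $x^l$ to $\{k\in K:b_k>w_i\}$ has norm less than $c_1$.

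Suppose first that $b$ is uniform and independent of everything else. Each $(a^l,\Gamma)$ has the law of $(a,\Gamma)$. Moreover, $\{k\in K:a^l_k\le w_i<b_k\}$ has at least $cd$ elements except with exponentially small probability. By Lemma A.4, for suitable $c_1,c_2>0$, the vector $b$ is bad with probability at most $Le^{-c_2d}$. Choose $L=\lfloor e^{c_2d/2}\rfloor$.

Now take $b=a_K$. By (8), $I(a_K;\Gamma,a^1,\dots,a^L)\le Cm\log d=o(d)$. So (6) shows that $a_K$ is bad with probability $o(1)$. The vector $x^0$ vanishes wherever $a_k>w_i$. Therefore whp the index $0$ is *isolated*, meaning that its vector has distance at least $c_1$ from all the other $x^l$.

*Step 3: the effects.* By (1),
$$\tau(a^l)=e^{-v_j/2}\big\langle x^l,\ (\Gamma_0)_{S,j}+\sigma d^{-1/2}g\big\rangle,\qquad g=W_{S,j}.\tag{9}$$
The factor $e^{-v_j/2}$ does not depend on $l$ and is of constant order on $\mathcal E$. The standard Gaussian vector $g$ is independent of $(x^0,\dots,x^L)$.

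Since $|x^0-x^1|\ge c_1$ whp, (9) gives $P(|\tau(a^0)-\tau(a^1)|\le2\theta_d)\to0$. By conditional independence and Jensen's inequality, this probability is at least $P(|\widehat\tau-\tau|\le\theta_d)^2$. This proves (a).

For (b), group the isolated indices by $\lfloor d\langle x^l,(\Gamma_0)_{S,j}\rangle\rfloor$. There are at most $Cd$ groups, so at most $CL/d$ indices lie in groups of size less than $L/d^2$. By exchangeability, whp $0$ belongs to a group $G$ of size at least $L/d^2$.

Sudakov's inequality states that vectors with mutual distances at least $c_1$ satisfy $\mathbb E\max_{l\in G}\langle x^l,g\rangle\ge c\,c_1\sqrt{\log|G|}$ (Vershynin, 2018, Section 7.4). Here the right side is at least $c\sqrt d$. The $x^l$ have bounded norms, so Gaussian concentration gives $\max_{l\in G}\langle x^l-x^0,g\rangle\ge c\sqrt d$ whp. The same holds for $-g$. Substituting into (9) proves (b). ∎

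## Appendix D: Proof of Theorem 4.2

Set $\delta=d^{-1}n_*^{-(1-\varepsilon)/2}$. For $m=o(d)$ we have $\log d=o(A)$, and hence
$$\log(1/\delta)\le(1-\varepsilon/2)A.\tag{10}$$

Given $\Gamma$, the matrix (1) depends only on the contrasts $y=(v_h-v_j)_{h\in H\setminus\{j\}}$. On $\mathcal E$, changing each contrast by $O(\delta)$ changes this matrix by $O(\sqrt m\,\delta)$ in Frobenius norm. By the Gaussian Kullback–Leibler formula and Pinsker's inequality, the law of the sample changes by $O(\sqrt{nm}\,\delta)=o(1)$ in total variation. This gives two reductions.

- For (a), we may replace the sample by a randomized function of $\Gamma$ and of any $O(\delta)$-approximation to $y$.
- For (b), it suffices to find patterns $\pi^\pm$ whose contrasts are within $O(\delta)$ of those of $\pi$ and for which $\pm(\tau(\pi^\pm)-\tau(\pi))\ge c$. Given $(\Gamma,\pi)$, an honest region covers each of these two effects with probability at least $1-\alpha-o(1)$.

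### D.1. Many Tied Nodes

The rank conditions of Proposition C.1 hold with probability $1-O(\zeta)$. Take $F_0=F$ and $\gamma=\varepsilon/4$. By (10), condition (7) holds once $m\ge m_0(\zeta,\varepsilon)$. The proposition then gives both claims up to an exceptional probability $O(\zeta)$. Since $\zeta$ is arbitrary, it remains to prove them, with exceptional probability $o(1)$, for each fixed $m$.

### D.2. A Fixed Number of Tied Nodes

For fixed $m$, reordering within $p(j)$ does not reach the threshold. We use it only at polynomial precision, and pass to precision $\delta$ with a small independent part of the perturbation.

Condition on the order of $H$. Constants may now depend on $m$. Write
$$\Gamma=\widetilde\Gamma+\eta Z,\qquad\eta=d^{-10}.$$
Here $Z$ has the law of $W$, and $\widetilde\Gamma$ is independent of $Z$ and of the form (2), with $\sigma^2-d\eta^2$ in place of $\sigma^2$. Tildes mark quantities computed from $\widetilde\Gamma$.

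Given a well-conditioned $\widetilde\Gamma$, Lemmas A.1–A.3 apply to the perturbation $\eta Z$, with $2\kappa$ in place of $\kappa$. The events $\mathcal G_a$ below refer to this application. We identify $Z$ with its entries on and above the diagonal, so $|Z|\le d$ whp.

Let $J_a$ be the derivative of $y(a)$ at $\widetilde\Gamma$. Its norm is bounded. Call a pair $(a,a')$ *regular* if $J_a-J_{a'}$ has least singular value at least a small constant $c$.

Independent uniform assignments form a regular pair except with exponentially small probability. Indeed, each $p_a(h)\setminus p_{a'}(h)$ contains $cd$ free nodes with such probability. By Lemma A.4, the gradient of $\Delta_h$ in the entries $\Gamma_{h,F}$ then has norm at least $c$, while $\Delta_g$ does not involve these entries for $g\prec h$. The $m$ gradients are bounded and have Gram determinant at least $c$, which implies regularity.

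Call $a$ *balanced* if each slot holds at most $(1+1/m)\mu$ free nodes. By Chernoff's and Markov's inequalities, there is $c_0>0$ such that whp over $\widetilde\Gamma$ the fractions of unbalanced assignments and of irregular pairs are both at most $e^{-c_0d}$. We take $c_0\le\min(\varepsilon/2,m^{-2})$ and fix such a well-conditioned $\widetilde\Gamma$.

A *cell* is a level set of $a\mapsto\lfloor\widetilde v(a)/\eta\rfloor$. Each cell has a center $y_0$ such that $|\widetilde y(a)-y_0|_\infty\le\eta$ on the cell. A subset $\mathcal A$ of a cell is *large* if $|\mathcal A|\ge e^{-c_0d/3}q^f$. Call $a$ *usable* if it is balanced, $\mathcal G_a$ holds and $|Z|\le d$. A uniform element of a large set is usable whp.

Put $b=\delta/\eta$, which tends to zero, and define
$$\phi_{\mathcal A}(x)=\frac1{|\mathcal A|\,b^{m-1}}\sum_{a\in\mathcal A\text{ usable}}\mathbf 1\Big\{x-\frac{y(a)-y_0}\eta\in[0,b]^{m-1}\Big\}.$$

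**Lemma D.1.** *Uniformly over such $\widetilde\Gamma$ and over large sets $\mathcal A$ that do not depend on $Z$:*

*(i) $\mathbb E_Z\|\phi_{\mathcal A}\|_2^2\le C$;*

*(ii) for each fixed $R$, the expected Lebesgue measure of $\{|x|\le R:\phi_{\mathcal A}(x)=0\}$ tends to zero.*

*Proof.* Expand $\|\phi_{\mathcal A}\|_2^2$ as an average over pairs in $\mathcal A^2$. A usable pair contributes $\psi(\Phi)$, where $\Phi=(y(a)-y(a'))/\eta$ and $\psi$ is a probability density on $[-b,b]^{m-1}$ bounded by $b^{1-m}$.

*Irregular pairs.* For balanced $a$, (3) shows that at most $Cq^{(1+1/m)tf/m}$ assignments $a'$ have $t$ changed nodes. For $0\le t\le m-1$,
$$\Big(1+\frac1m\Big)\frac tm+\Big(1-\frac\varepsilon2\Big)\frac{m-1-t}{m-1}\le\max\Big\{1-\frac\varepsilon2,\ 1-\frac1{m^2}\Big\},$$
because the left side is linear in $t$. Together with (10) and Lemma A.3, this gives
$$\sum P_Z(\mathcal G_a,\ \operatorname{osc}\Delta\le2\delta)\le d^Ce^{-c_0d}q^{2f}\delta^{m-1},$$
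where the sum runs over pairs with $a$ balanced and $t<m$. The same bound holds for the sum over irregular pairs with $t=m$, since each term is at most $d^C\delta^{m-1}$. Irregular pairs therefore contribute at most $d^Ce^{-c_0d/3}=o(1)$.

*Regular pairs.* On well-conditioned matrices, log determinants have bounded second derivatives in Frobenius norm. So on $\{|Z|\le d\}$, the map $\Phi$ is within $o(1)$ in $C^1$ norm of $\Phi(0)+(J_a-J_{a'})Z$. Let $g_{aa'}$ be the Gaussian density of this affine function.

Fix the component of $Z$ in the kernel of $J_a-J_{a'}$. On the remaining convex slice, $\Phi$ is injective. Its Jacobian determinant and its inverse are within $o(1)$ of those of the affine map. By a change of variables, the sub-density of $\Phi$ on $\{|Z|\le d\}$ is at most $g_{aa'}+o(1)$, uniformly.

Write $\bar g=|\mathcal A|^{-2}\sum_{\text{regular}}g_{aa'}$. The densities $g_{aa'}$ are uniformly bounded and Lipschitz, so
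$$\mathbb E_Z\|\phi_{\mathcal A}\|_2^2\le\bar g(0)+o(1).\tag{11}$$
This proves (i).

*Positivity.* All but a fraction $o(1)$ of the pairs in $\mathcal A^2$ are regular. The Fourier transforms therefore satisfy $\mathbb E_Z|\widehat\phi_{\mathcal A}(\xi)|^2=\widehat{\bar g}(\xi)+o(1)$, uniformly on compact sets. Also $|\widehat{\bar g}(\xi)|\le e^{-c|\xi|^2}$. Subtract the low frequencies from (11), using Plancherel's theorem and Fourier inversion. For each fixed $B$ we get
$$\mathbb E_Z\int_{|\xi|>B}|\widehat\phi_{\mathcal A}|^2\le Ce^{-cB^2}+o(1).\tag{12}$$
Since $J_a$ is bounded, we also have $\mathbb E_Z\int_{|x|\le R'}\phi_{\mathcal A}\ge1-C/R'^2-o(1)$.

Suppose that (ii) fails. Then along a subsequence the zero set has measure at least some $\zeta>0$, with probability at least $\zeta$. Apply Markov's inequality to (11), to the mass bound, and to the sum of the integrals in (12) with weights $e^{cB^2/2}$ over integers $B\le B_d$, where $B_d\to\infty$ slowly. This selects realizations $\phi_d$ with such zero sets and with
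$$\|\phi_d\|_2\le C',\qquad\int_{|x|\le R'}\phi_d\ge\tfrac12,\qquad\int_{|\xi|>B}|\widehat\phi_d|^2\le C'e^{-cB^2/2}\quad(B\le B_d),$$
for constants $C',R'$.

A further subsequence converges weakly in $L^2$ to some $\phi$. The convergence is strong on bounded sets, because the low-frequency parts converge boundedly and pointwise, and the high-frequency parts are uniformly small. The limit is nonzero and inherits the Fourier bound, so it is real analytic. Its zero set is thus a null set. But strong convergence implies that the integral of $\phi^2$ tends to zero over subsets of $\{|x|\le R\}$ of measure at least $\zeta$. This is a contradiction. ∎

Apply Proposition C.1 to $\widetilde\Gamma$, with precision $\eta$ and a set $F_0$ of size $\lfloor c_0d/(6\log q)\rfloor$. Its conditions hold for $\gamma=1/2$ and a small constant $\zeta$.

We may assume that $\theta_d\ge1/d$. Split each cell into *classes* according to $\lfloor\widetilde\tau/(4\theta_d)\rfloor$. There are polynomially many classes in total, so whp the class of the true assignment has at least $d^{-C}q^f$ members. On $\{|Z|\le d\}$, every assignment satisfies $|\tau-\widetilde\tau|\le C\eta d\le\theta_d$.

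Let $V$ be $(y(a)-y_0)/\eta$ plus an independent uniform point of $[0,b]^{m-1}$. Then $P(|V|>R)\le C/R^2+o(1)$.

*Proof of (a).* The vector $y_0+\eta V$ approximates $y(a)$ within $\delta$. We may therefore let the estimator observe $\widetilde\Gamma$, $Z$, the cell and $V$ in place of the sample.

Let $p_l$ be the relative sizes of the classes in the cell, and let $\phi_l$ be their functions from Lemma D.1. For usable $a$, the class and $V$ have joint sub-density $p_l\phi_l(x)$. Any value of the estimator can succeed for at most two classes. So the success probability is at most
$$o(1)+\frac C{R^2}+2\,\mathbb E\int_{|x|\le R}\max_{l\text{ large}}p_l\phi_l(x)\,\mathrm dx.$$
By the Cauchy–Schwarz inequality and Lemma D.1(i), the last term is at most
$$C_R\,\mathbb E\Big(\sum_lp_l^2\Big)^{1/2}\le C_R\,\mathbb E\big(\max_lp_l\big)^{1/2}.$$
Proposition C.1(a), applied to the midpoint of the most probable class, gives $\mathbb E\max_lp_l\to0$. Let $d\to\infty$ and then $R\to\infty$.

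*Proof of (b).* Take $\theta_d=1/d$. By Proposition C.1(b) and Markov's inequality, whp at least half the members of the true class have a partner $a^+$. This partner lies in the same cell, differs from the member only on $F_0$, and has $\widetilde\tau$ larger by at least $c$.

Let $\mathcal A^+$ be the set of these partners. It depends only on $\widetilde\Gamma$ and the class. Each partner arises from at most $q^{|F_0|}\le e^{c_0d/6}$ members, so $\mathcal A^+$ is large.

Apply Lemma D.1(i) to the true class and Lemma D.1(ii) to $\mathcal A^+$. The Cauchy–Schwarz inequality gives
$$P(a\text{ usable},\ |V|\le R,\ \phi_{\mathcal A^+}(V)=0)\to0.$$
Hence $\phi_{\mathcal A^+}(V)>0$ whp. Some $a'\in\mathcal A^+$ then satisfies $|y(a')-y(a)|_\infty\le\delta$ and $\tau(a')\ge\tau(a)+c-O(1/d)$. The partners $a^-$ give an alternative on the other side. ∎

## Appendix E: Proof of Theorem 4.3

For $m\le\sqrt d$ the claim follows from Theorem 4.2(a), so let $m>\sqrt d$. Condition on the order of $H$ and on $j$. Up to probability $O(\zeta)$, the rank $w$ of $j$ is at least $\zeta q$. The node $i$ is uniform among the $w-1$ tied predecessors of $j$.

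Use $\delta$ and the first reduction from Appendix D. Take $F_0=F$ and $\gamma=\varepsilon/4$, so that (7) holds, and construct $a^0,a^1$ as in Appendix C. Partition $F_1$ into boundedly many sets to which (8) applies. The slots are independent, so
$$\sum_{k\in F_1}I(a^0_k;a^1_k)\le\sum_{k\in F_1}I(a_k;Y\mid\Gamma)\le Cm\log d=o(d\log w).$$
Two independent uniform slots are within distance $R$ with probability at most $(2R+1)/w$. By (6), for each fixed $R$, the expected fraction of $k\in F_1$ with $|a_k^0-a_k^1|\le R$ tends to zero.

Fix $\xi>0$, and suppose that at least $\xi w$ tied predecessors of $j$ are unchanged between $a^0$ and $a^1$. At most $\xi w/2$ runs are longer than $2/\xi$, so the remaining runs cover at least $\xi w/2$ slots. Since $\mu\to\infty$, whp all but $o(w)$ slots hold at least $|F_1|/(2w)$ free nodes. At least $\xi|F_1|/5$ nodes would then move by at most $2/\xi$ slots, an event of probability $o(1)$.

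The fraction of unchanged predecessors thus tends to zero in probability, and $i$ is changed whp. Lemmas A.1 and A.2(i) give $|x^0-x^1|\ge cs_0$ whp. By (9),
$$P\big(|\tau(a^0)-\tau(a^1)|\le2s_0/d\big)\to0.$$
As in Step 3 of Appendix C, no estimator is then within $s_0/d=d^{-C_0-1}$ of $\tau$ with probability bounded away from zero. Letting $\zeta\to0$ completes the proof. ∎
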